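# A Square-Root Law for Imitation with Pretrained State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation that predicts rewards and transitions can be used for imitation even when it merges states in which the target policy acts differently. Nachum and Yang showed that behavioral cloning on such a representation, with $m$ latent states and $N$ demonstrations, has error $O(\sqrt{m/N})$ at a fixed horizon and number of actions. Cloning a deterministic target on the raw state space $S$ has error $O(|S|/N)$. We determine how far these guarantees can be improved. For deterministic targets, an exact representation and $N\gtrsim|S|\ge m$, the minimax error is
$$\Theta\big((m+\sqrt{|S|})/N\big),$$
which can be polynomially smaller than both. The term $\sqrt{|S|}$ is necessary even with three latent states and known rewards and transitions. Our full bound is tight up to absolute constants in the horizon, the sample size, the sizes of all three spaces and the representation error. With two actions it holds for every class of deterministic targets, with the VC dimension in place of $|S|$. We also show that learners whose policies see only the representation cannot attain this rate, and that accuracy for all latent rewards simultaneously costs $\Theta(\sqrt{m|S|}/N)$ with two actions.

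## 1 Introduction

Imitation learning asks for a policy that performs like an unknown target policy, given samples of the target's behavior. The standard method is behavioral cloning (BC), whose sample complexity grows with the number of states or with the complexity of the policy class. One remedy is to learn a small state representation from cheaper offline data and to clone on top of it.

Nachum and Yang [9] justified this remedy without any assumption on the target. The obstacle is *aliasing*: the representation may merge states in which the target acts differently. They showed that the resulting averaging does not affect the return, provided the representation predicts the reward and the next raw state. Their sample complexity bound replaces the number of raw states by the number of latent states.

Aliasing does have a statistical cost. A deterministic target can be cloned at rate $1/N$, but after aliasing it looks stochastic and the rate becomes $1/\sqrt N$. A learner therefore seems to face a choice between a fast rate on a large space and a slow rate on a small one. Is the better of these two options the best that a representation can offer?

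We show that it is not, and we find the optimal rate. Let $K$ be the number of raw states, or the VC dimension of a class containing the target. A small exact representation reduces the cost of imitation from $K/N$ to $\sqrt K/N$, and no learner can reduce it further. Informally, the learner no longer needs to know *which* unobserved states call for each action. It still needs to know *how many* do, and this count is uncertain by about $\sqrt K$.

The optimal learners are simple. They fit the target on raw states with half of the demonstrations, and they use the other half to correct the remaining errors on average within each latent state. They need no simulator and no dynamics model. The main work in the analysis is that a policy revisits latent states, so its estimation errors feed back into its own value function. We control this feedback without logarithmic losses.

## 2 Related Work

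Our starting point is Theorem 4 of Nachum and Yang [9], and we keep their sampling model and performance measure. Moulin, Neu and Viano [8] handle arbitrary targets when action values are linear in $d$ features, at a rate of order $\sqrt{d/N}$. Viano et al. [15] study which assumptions on value functions suffice with and without interaction. Sun et al. [13] use a state abstraction but assume that the target is constant on each latent state, which excludes aliasing.

Without a representation, Rajaraman et al. [10] established the minimax rate $|S|H^2/N$ for episodic tabular imitation with horizon $H$. Foster, Block and Misra [3] treat general realizable classes, with a $1/N$ rate for deterministic targets and a variance-dependent $1/\sqrt N$ rate for stochastic ones. Taking the better of a policy-based and a representation-based guarantee does not give our rate. One of our lower-bound constructions, Lemma 12, adapts that of [10].

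The closest algorithmic idea is Mimic-MD [10, 11], developed further in replay estimation [14] and in [17]. These methods split the demonstrations, replay the actions seen in one half, and estimate only the remainder from the other. For a small class of moments, the replay estimation bound already contains a term of order $\sqrt{|S|}/N$. All of these methods require the transitions and initial distribution, or rollouts in the environment. We borrow their sample splitting and show that a representation alone suffices. To our knowledge, this conclusion, the matching lower bound and the characterization by VC dimension are new.

Our two learners resemble backoff smoothing [4, 7] and stacked generalization [16]. The proofs use a total-variance argument in the style of [1] and a cancellation of cross terms familiar from leave-one-out analysis [2].

## 3 Background

**MDP Notation.** An MDP has finite state and action sets $S$ and $A$, rewards $R:S\times A\to[0,1]$, transitions $P$, an initial distribution $\mu$ and a discount $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. A policy $\pi$ has expected discounted return $J(\pi)$ and visitation distribution
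$$d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s].$$
The target is $\pi_*$, which need not be optimal, and $d^*=d^{\pi_*}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Behavioral Cloning.** The demonstrations are $N$ independent pairs $s\sim d^*$, $a\sim\pi_*(s)$. We measure error by $\mathrm{PerfDiff}(\pi,\pi_*)=|J(\pi)-J(\pi_*)|$. The following bound is standard [12].

**Lemma 1.** $\mathrm{PerfDiff}(\pi,\pi_*)\le\min\{H,\;H^2\,\mathbb E_{d^*}D_{\rm TV}(\pi(s),\pi_*(s))\}$.

It follows from $0\le Q^\pi\le H$ and the identity $J(\pi)-J(\pi_*)=H\,\mathbb E_{d^*}\langle\pi(s)-\pi_*(s),Q^\pi(s,\cdot)\rangle$ of [6].

**Representations.** A representation is a map $\phi:S\to Z$ with $|Z|\le m$. For models $R_Z:Z\times A\to[0,1]$ and $P_Z:Z\times A\to\Delta(S)$, let
$$\delta(s)=\max_a\Big\{(1-\gamma)\,|R(s,a)-R_Z(\phi(s),a)|+\gamma\,D_{\rm TV}\big(P(s,a),P_Z(\phi(s),a)\big)\Big\}\in[0,1].$$
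We say that $\phi$ has *error at most $\varepsilon$* if $\mathbb E_{d^*}\delta\le\varepsilon$ for some models. It is *exact* if some models give $\delta\equiv0$.

The offline objective of [9] controls this error. Replace the maximum over actions by a sum, and apply Pinsker's inequality and Lemma 9 of [9]. This gives
$$H^2\,\mathbb E_{d^*}\delta\le\big(1+D_{\chi^2}(d^*\|d^{\rm off})^{1/2}\big)\,\epsilon_{\rm R,T},\tag{1}$$
where $d^{\rm off}$ is their offline distribution and $\epsilon_{\rm R,T}$ is their pretraining error.

*Latent BC* plays, in each latent state, the empirical distribution of the demonstrated actions. Theorem 4 of [9] bounds its expected error by the right side of (1) plus
$$2H^2\sqrt{m|A|/N}.\tag{2}$$

**Learning Goal.** The target belongs to a known class $\Pi$ of deterministic policies. We consider two settings.

- *Tabular:* $|A|\ge2$ is arbitrary, $\Pi$ contains all deterministic policies, and $K=|S|$.
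- *General class:* $|A|=2$, $\Pi$ is arbitrary, and $K$ is its VC dimension.

A learner receives $\phi$ and the demonstrations, may randomize, and returns a policy $\hat\pi$. The minimax error $\mathfrak M$ is the infimum over learners of the largest value of $\mathbb E\,\mathrm{PerfDiff}(\hat\pi,\pi_*)$. The largest value is taken over MDPs on $(S,A)$ with discount $\gamma$, targets in $\Pi$, and representations of size at most $m$ and error at most $\varepsilon$.

Throughout, $K\ge4$, $m\ge3$ and $N\ge2H$, and we write
$$k=\min\{K,\;N/H\}.$$

## 4 Minimax Performance Bounds

### 4.1 General Policies

**Theorem 2.** *In both settings, for every $\varepsilon\in[0,1]$,*
$$\mathfrak M\;\asymp\;\frac{H^2}{N}\,\min\big\{k,\;\;m+\sqrt k+N\varepsilon\big\}.$$
*Moreover, the lower bound $H^2\sqrt k/(35N)$ holds for an exact representation with three latent states, even if the learner is given $R$ and $P$.*

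*Proof in Appendices A.2 and B.2.*

The first entry of the minimum is the rate without a representation. The second has three parts: $m$ for the latent states, $\sqrt k$ for the target's behavior within them, and $N\varepsilon$ for the representation error. A representation therefore improves the order of the minimax error exactly when both $m$ and $N\varepsilon$ are small compared with $k$.

For example, fix $H$ and $m$ and let $\varepsilon=0$. Reaching a small error $\alpha$ takes $\Theta(\min\{\sqrt K/\alpha,\;1/\alpha^2\})$ demonstrations. At $\alpha=1/K$ this is $K^{3/2}$, whereas the guarantees for raw and latent BC both require $K^2$.

The last statement of the theorem limits what any pretraining can achieve. Unlimited offline transitions may reveal $R$ and $P$, but this knowledge does not remove the term $\sqrt k$. When $m+N\varepsilon\lesssim\sqrt k$, the map $\phi$ alone is worth as much in the worst case as the true rewards and transitions.

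**Remark (One-sided error).** Replacing $R$ by $1-R$ changes the sign of $J(\pi_*)-J(\hat\pi)$. It leaves the learner's input and the representation error unchanged. The minimax value of the expected shortfall $\mathbb E(J(\pi_*)-J(\hat\pi))_+$ is therefore within a factor of two of $\mathfrak M$.

### 4.2 Latent Policies

A *latent policy* is one of the form $\pi_Z\circ\phi$. The next result shows how far (2) can be improved while keeping this form.

**Theorem 3.** *For any number of actions and any target, possibly stochastic, latent BC satisfies*
$$\mathbb E\,\mathrm{PerfDiff}(\hat\pi,\pi_*)\lesssim H^2\varepsilon+\frac{H^2m}{N}+\frac{H^{3/2}}{\sqrt N}.$$
*Conversely, in both settings, every learner that returns latent policies has expected error at least $H^{3/2}/(16\sqrt N)$ on some instance with four reachable states and an exact representation of size three.*

*Proof in Appendices A.2 and B.2.*

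Suppose $\varepsilon=0$ and $m\le K$. Theorems 2 and 3 show that latent BC is minimax optimal if and only if $N\lesssim H(K+m^2)$. Beyond that point, an optimal policy must use the raw state, even though the representation loses nothing about rewards or transitions.

### 4.3 Matching Visitation Distributions

One may want a policy that is accurate for all latent rewards simultaneously. Let $\mathrm{PerfDiff}_{\rm all}$ be the supremum of $\mathrm{PerfDiff}$ over rewards $r(\phi(s),a)\in[0,1]$. It equals $H$ times the total variation distance between the two visitation distributions of $(\phi(s),a)$.

**Theorem 4.** *For two actions, any class $\Pi$ of VC dimension $K$, and exact representations of size at most $m$, the minimax value of $\mathbb E\,\mathrm{PerfDiff}_{\rm all}$ is*
$$\asymp\;\frac{H^2}{N}\min\big\{k,\;\sqrt{mk}\big\}.$$

*Proof in Appendices A.2 and B.2.*

The table summarizes the rates for an exact representation when $m\le K\le N/H$.

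| Problem | Error, divided by $H^2$ |
|---|---|
| Upper bound of [9] | $O(\sqrt{m\lvert A\rvert/N})$ |
| No representation | $\Theta(K/N)$ |
| Latent policies | $\Theta(m/N+1/\sqrt{HN})$ |
| General policies | $\Theta((m+\sqrt K)/N)$ |
| General policies, all latent rewards, two actions | $\Theta(\sqrt{mK}/N)$ |

## 5 Attaining the Bounds

Both learners split the demonstrations into two parts of size $n=\lfloor N/2\rfloor$. The first part defines disjoint sets of states, which we call *cells*. On each cell, the policy plays the empirical action distribution of the second-part samples in that cell. If there are none, it plays a default action. Neither learner uses $\gamma$, $\varepsilon$, $R_Z$ or $P_Z$.

### 5.1 Backoff Cloning

This learner is for the tabular setting.

1. At every state seen in the first part, play the demonstrated action.
2. Let $U$ be the set of remaining states. Use the cells $U\cap\phi^{-1}(z)$ for $z\in Z$, with any default action.

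Each latent action distribution is thus estimated only from states in $U$, which are the states where it will be used.

### 5.2 Stacked Cloning

For a general class, the learner may not know where its first-stage predictions are wrong. Instead, it appends them to the representation.

1. Fit a deterministic policy $\pi_0$ to the first part with the one-inclusion algorithm [5].
2. Use the cells $\{s:\phi(s)=z,\ \pi_0(s)=b\}$ for $(z,b)\in Z\times A$, with default action $b$.

We use one fact from [5]. Given $n$ independent examples labeled by a member of a binary class of VC dimension $K$, the one-inclusion classifier has expected error at most $2K/(n+1)$.

Refining a representation does not increase its error. On the refined cells the target is nearly deterministic, so the empirical action frequencies have small variance.

## 6 Conclusion

We have determined the minimax error of imitating a deterministic target with a given finite state representation. A good representation replaces the complexity $K$ of the target class by $m+\sqrt K$. The square root cannot be removed by better pretraining. At large sample sizes it cannot be attained by a policy that discards the raw state.

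**Limitations.** As in [9], demonstrations are independent state-action pairs, and whole trajectories may change the dependence on the horizon. Our upper bounds concern finite representations and do not cover log-linear policies on continuous features. The terms $m$ and $N\varepsilon$ are shown to be necessary only for learners whose side information is $\phi$. For general classes with many actions, stacked cloning uses $m|A|$ cells, and we have not determined the optimal dependence on $|A|$.

## A Upper Bounds

### A.1 Foundational Lemmas

We first analyze cloning on cells in an abstract setting. Fix a finite MDP with rewards in $[0,1]$ and at most $c$ disjoint cells $U_y\subseteq S$, where $c\ge1$. Except in Lemma 9, we assume that the cells are *exact*, meaning that $R(s,\cdot)$ and $P(s,\cdot)$ are constant on each cell.

Let $x(s,a)=d(s)\pi(a|s)$ be any state-action distribution, and draw $n$ independent samples from it. Outside the cells, set $\hat\pi=\pi$. On cell $y$, let $\hat\pi$ be the empirical action distribution $\hat\pi_y$ of the $n_y$ samples in that cell, or a fixed default if $n_y=0$.

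Write $d_y=d(U_y)$, and let $\pi_y$ be the law of $a$ under $x$ given $s\in U_y$. Cells with $d_y=0$ are omitted from all sums. Define
$$\eta=\sum_yd_y\big(1-\max_a\pi_y(a)\big),\qquad\kappa=\min\{\eta,1/H\},\qquad\rho=\|(1-\gamma)\mu+\gamma\,xP-d\|_1.$$
Here $xP$ is the law of the next state, so $\rho=0$ when $d=d^\pi$. For any functions $f_y:A\to[0,H]$, centering $f_y$ at its value on the most likely action gives
$$\sum_yd_y\operatorname{Var}_{\pi_y}(f_y)\le H^2\eta.\tag{3}$$

Let $V$ and $Q$ be the value functions of $\hat\pi$. They are constant on each cell, where we write them as $V_y\in[0,H]$ and $Q_y\in[0,H]^A$. Put
$$\Delta_y=\hat\pi_y-\pi_y,\qquad F_y=\langle\Delta_y,Q_y\rangle=V_y-\langle\pi_y,Q_y\rangle\in[-H,H].$$

**Lemma 5.** *For every sample,*
$$\Big|J(\hat\pi)-H\,\mathbb E_xR-H\sum_yd_yF_y\Big|\le H^2\rho,\tag{4}$$
$$\mathbb E_x(Q-V)^2\le2H+H^2\rho+2\sum_yd_yV_yF_y.\tag{5}$$

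*Proof.* For every $f:S\to\mathbb R$,
$$|(1-\gamma)\mathbb E_\mu f+\gamma\,\mathbb E_xPf-\mathbb E_df|\le\rho\|f\|_\infty.$$
Take $f=V$ and use $\gamma PV=Q-R$. Outside the cells, $V-Q$ has mean zero under $\pi(s)$, so $\mathbb E_x(V-Q)=\sum_yd_yF_y$. This gives (4).

Next, Jensen's inequality gives
$$Q^2=\gamma^2(PV)^2+R(R+2\gamma PV)\le\gamma P(V^2)+2H.$$
Taking $f=V^2$ yields $\mathbb E_x(Q^2-V^2)\le2H+H^2\rho$. The identity $(Q-V)^2=Q^2-V^2+2V(V-Q)$ now gives (5). ∎

Call a cell *good* if $n_y\ge nd_y/2>0$, and let $\beta$ be the total $d$-mass of the other cells. By Chebyshev's inequality, cell $y$ fails to be good with probability at most $4/(nd_y)$. Hence
$$\mathbb E\beta\le4c/n,\qquad\text{and}\qquad d_y/n_y\le2/n\ \text{ for good }y.\tag{6}$$

Write $\mathbb E'$ for expectation conditional on which cell, if any, contains each sample. Under this conditioning the $\hat\pi_y$ are independent. For good $y$, $\hat\pi_y$ is the empirical law of $n_y$ independent draws from $\pi_y$.

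The difficulty is that $Q_y$ depends on $\Delta_y$. Let $\tilde Q_y$ be the action values on cell $y$ after replacing $\hat\pi_y$ by $\pi_y$ and leaving the rest of $\hat\pi$ unchanged. Define
$$L_y=\langle\Delta_y,\tilde Q_y\rangle,\qquad\sigma_y^2=\operatorname{Var}_{\pi_y}(\tilde Q_y).$$
Since $\tilde Q_y$ does not depend on $\hat\pi_y$, a good cell satisfies $\mathbb E'L_y^2=\mathbb E'\sigma_y^2/n_y$.

**Lemma 6.** *For every good cell $y$,*
$$\mathbb E'|F_y-L_y|\le\frac{2H}{n_y},\qquad\mathbb E'[V_yF_y]\le\frac{6H^2}{n_y},\qquad\mathbb E'\sigma_y^2\le2\,\mathbb E'\langle\pi_y,(Q_y-V_y)^2\rangle+\frac{8H^2}{n_y}.$$

*Proof.* Condition also on the policy in all other cells. Start in cell $y$ with action $a$, and let $\tau\ge1$ be the first return time to the cell, with $\gamma^\infty=0$. Set
$$w_a=1-\mathbb E\gamma^\tau,\qquad u_a=\mathbb E\sum_{t<\tau}\gamma^tR(s_t,a_t).$$
These numbers depend neither on the starting state in the cell nor on $\hat\pi_y$. They satisfy $0<w_a\le1$ and $0\le u_a\le Hw_a$.

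If the cell plays a distribution $p$ and has value $v(p)$, its action values are $u+(1-w)v(p)$. Therefore $v(p)=\langle p,u\rangle/\langle p,w\rangle$. Write $v=v(\pi_y)$, $\hat v=v(\hat\pi_y)=V_y$ and $\bar w=\langle\pi_y,w\rangle$. Substitution gives
$$F_y=\bar w(\hat v-v),\qquad L_y=\langle\Delta_y,u-vw\rangle=\langle\hat\pi_y,w\rangle(\hat v-v),$$
and so
$$F_y=L_y-\langle\Delta_y,w\rangle(\hat v-v).\tag{7}$$

Since $|u_a-vw_a|\le Hw_a$ and $w_a^2\le w_a$, we have
$$\mathbb E'L_y^2\le H^2\bar w/n_y,\qquad\mathbb E'\langle\Delta_y,w\rangle^2\le\bar w/n_y.$$
Take $L^2$ norms in (7), using $|\hat v-v|\le H$ on the right. This gives $\bar w\|\hat v-v\|_2\le2H\sqrt{\bar w/n_y}$, that is,
$$\bar w\,\mathbb E'(\hat v-v)^2\le4H^2/n_y.\tag{8}$$

The first claim follows from (7), (8) and Cauchy–Schwarz. For the second, write $V_yF_y=vF_y+\bar w(\hat v-v)^2$ and use $\mathbb E'L_y=0$, the first claim and (8). For the third, note that $\tilde Q_y-v=(Q_y-V_y)+(\hat v-v)w$. Hence
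$$\sigma_y^2\le2\langle\pi_y,(Q_y-V_y)^2\rangle+2\bar w(\hat v-v)^2,$$
and (8) applies again. ∎

The terms $L_y$ are dependent across cells, but their correlations are of second order.

**Lemma 7.** *For distinct good cells $y$ and $z$, $\;|\mathbb E'[L_yL_z]|\le8H^2/(n_yn_z)$.*

*Proof.* Condition on the policy in all other cells. Let $\pi^\circ$ be $\hat\pi$ with cells $y$ and $z$ reset to $\pi_y$ and $\pi_z$, and let $Q^\circ$ be its action values.

Let $h_a=\mathbb E\gamma^{\tau_z}$, where $\tau_z$ is the time to reach cell $z$ from cell $y$, taking action $a$ and then following $\pi^\circ$. Let $D_z$ be the change in the value of cell $z$ when $\pi_z$ is replaced by $\hat\pi_z$ in $\pi^\circ$. Define $h'$ and $D_y$ by exchanging the roles of $y$ and $z$. The vectors $h$, $h'$ and $Q^\circ$ are fixed. The variable $D_y$ depends only on $\hat\pi_y$, and $D_z$ only on $\hat\pi_z$.

Stopping on arrival at $z$ shows that $\tilde Q_y=Q_y^\circ+hD_z$, and symmetrically for $z$. Thus
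$$L_y=\langle\Delta_y,Q^\circ_y\rangle+\langle\Delta_y,h\rangle D_z,\qquad L_z=\langle\Delta_z,Q^\circ_z\rangle+\langle\Delta_z,h'\rangle D_y.$$
The vectors $\Delta_y$ and $\Delta_z$ are independent and centered, so three of the four terms in the product have mean zero. What remains is
$$\mathbb E'[L_yL_z]=\mathbb E'[\langle\Delta_y,h\rangle D_y]\cdot\mathbb E'[\langle\Delta_z,h'\rangle D_z].\tag{9}$$

Define $w$ and $\bar w$ for cell $y$ as in Lemma 6, using $\pi^\circ$ outside that cell. Let $\bar h=\langle\pi_y,h\rangle\le1$. The first visit to $z$ occurs no later than the first visit to $z$ after returning to $y$. The strong Markov property gives $h_a\ge(1-w_a)\bar h$, and hence $\bar h-h_a\le w_a$. Since $|h_a-\bar h|\le1$,
$$\operatorname{Var}_{\pi_y}(h)\le\langle\pi_y,|h-\bar h|\rangle=2\langle\pi_y,(\bar h-h)_+\rangle\le2\bar w.$$

Inequality (8) holds for any fixed policy outside cell $y$, so $\mathbb E'D_y^2\le4H^2/(n_y\bar w)$. By Cauchy–Schwarz, the first factor in (9) has absolute value at most $2\sqrt2H/n_y$. The second factor is bounded in the same way. ∎

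**Lemma 8.** $\;\mathbb E\,|J(\hat\pi)-H\,\mathbb E_xR|\lesssim H^2\big(\rho+c/n+\sqrt{\kappa/n}\big)$.

*Proof.* By (5), (6) and the second claim of Lemma 6,
$$\mathbb E'\,\mathbb E_x(Q-V)^2\le2H+H^2(\rho+2\beta+24c/n).$$
The third claim then bounds $\sum_{y\text{ good}}d_y\mathbb E'\sigma_y^2$ by $4H+H^2(2\rho+4\beta+64c/n)$. By (3), this sum is also at most $H^2\eta$. Therefore
$$\sum_{y\text{ good}}d_y\,\mathbb E'\sigma_y^2\le H^2(4\kappa+2\rho+4\beta+64c/n).$$
Use this for the diagonal terms and Lemma 7 for the others. With (6), we obtain
$$\mathbb E'\Big(\sum_{y\text{ good}}d_yL_y\Big)^2\le\frac{2H^2}{n}\Big(4\kappa+2\rho+4\beta+\frac{64c}{n}\Big)+\frac{32H^2c^2}{n^2}.$$
The first claim of Lemma 6 gives
$$\mathbb E'\Big|\sum_yd_yF_y\Big|\le H\beta+\frac{4Hc}{n}+\mathbb E'\Big|\sum_{y\text{ good}}d_yL_y\Big|\lesssim H\Big(\rho+\beta+\frac cn+\sqrt{\frac\kappa n}\Big),$$
where we used $\sqrt{(\rho+\beta)/n}\le\rho+\beta+1/n$. Now take expectations and apply (6) and (4). ∎

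We next allow an inexact representation. Its error is measured under the target, whereas the learner follows a different visitation distribution. A second application of Lemma 8 handles this shift without another factor of $H$.

**Lemma 9.** *Let $d=d^*$ and $\pi=\pi_*$. Suppose $\phi$ has error at most $\varepsilon$ and is constant on each cell. The cells need not be exact. Then*
$$\mathbb E\,\mathrm{PerfDiff}(\hat\pi,\pi_*)\lesssim B:=H^2\big(\varepsilon+c/n+\sqrt{\kappa/n}\big).$$

*Proof.* Let $\bar M$ be the MDP that uses $R_Z$ and $P_Z$ on the cells, and $R$ and $P$ elsewhere. We mark its quantities with bars. The cells are exact in $\bar M$.

Since $d^*=(1-\gamma)\mu+\gamma xP$, the distribution $\nu=(1-\gamma)\mu+\gamma x\bar P$ satisfies $\|\nu-d^*\|_1\le2\varepsilon$. Also $J(\pi_*)=H\,\mathbb E_xR$ and $|R-\bar R|\le H\delta$. Lemma 8 in $\bar M$ therefore gives
$$\mathbb E|\bar J(\hat\pi)-J(\pi_*)|\lesssim B.$$

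It remains to compare $J(\hat\pi)$ with $\bar J(\hat\pi)$. Let $e=|V^{\hat\pi}-\bar V^{\hat\pi}|/H\in[0,1]^S$, and let $\bar P^{\hat\pi}$ be the state transition matrix of $\hat\pi$ in $\bar M$. Subtracting the Bellman equations gives, pointwise,
$$e\le\delta+\gamma\bar P^{\hat\pi}e\le2\delta+(1-\delta)\gamma\bar P^{\hat\pi}e.$$
Iterating shows that $e\le2W$, where $W$ is the unique solution of $W=\delta+(1-\delta)\gamma\bar P^{\hat\pi}W$.

Construct $M^\dagger$ from $\bar M$ by adding an absorbing state $\dagger$. Whenever the process is about to enter a state $s$, including at time zero, divert it to $\dagger$ with probability $\delta(s)$. The reward is $1$ at $\dagger$ and $0$ elsewhere. Then $J^\dagger(\hat\pi)=H\,\mathbb E_\mu W$, so
$$|J(\hat\pi)-\bar J(\hat\pi)|\le2J^\dagger(\hat\pi).$$

The diversion depends only on the destination state, so the cells are exact in $M^\dagger$. If $\mathcal K$ is the Markov kernel that performs the diversion, the value of $\rho$ in $M^\dagger$ is
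$$\|\nu\mathcal K-d^*\|_1\le\|\nu-d^*\|_1+\|d^*\mathcal K-d^*\|_1\le4\varepsilon.$$
Finally, $\mathbb E_xR^\dagger=0$. Lemma 8 in $M^\dagger$ gives $\mathbb EJ^\dagger(\hat\pi)\lesssim B$. ∎

The last lemma is uniform over rewards.

**Lemma 10.** *Suppose the cells are exact and $d=d^\pi$. Taking the supremum over rewards in $[0,1]$ for which $R(s,\cdot)$ is constant on each cell,*
$$\mathbb E\sup_R|J(\hat\pi)-J(\pi)|\lesssim H^2\Big(\frac{c|A|}{n}+\sqrt{\frac{c|A|\kappa}{n}}\Big).$$

*Proof.* Let $\zeta^2=\sum_{y\text{ good}}d_yD_{\chi^2}(\hat\pi_y\|\pi_y)$. Each divergence has conditional mean at most $|A|/n_y$, so $\mathbb E\zeta^2\le2c|A|/n$.

Fix a reward, and put $T=\sum_yd_y|F_y|$ and $\sigma^2=\sum_yd_y\operatorname{Var}_{\pi_y}(Q_y)$. Cauchy–Schwarz gives $T\le H\beta+\zeta\sigma$. By (3) and (5),
$$\sigma^2\le\min\{H^2\eta,\;2H+2HT\}\le2H^2\kappa+2HT.$$
Since $\zeta\sqrt{2HT}\le H\zeta^2+T/2$, it follows that
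$$T\le2H\big(\beta+\zeta\sqrt{2\kappa}+\zeta^2\big).$$
The right side does not depend on the reward. By (4), $|J(\hat\pi)-J(\pi)|\le HT$. Take the supremum and then the expectation. ∎

### A.2 Proofs of the Upper Bounds in Theorems 2–4

Condition on the first part of the data, so that the cells are fixed. Note that $n\ge N/3$.

*Backoff cloning.* We have $c=m$. Since the target is deterministic, $\hat\pi=\pi_*$ outside $U$. Both $\eta$ and $\mathbb E_{d^*}D_{\rm TV}(\hat\pi,\pi_*)$ are at most $d^*(U)$, and
$$\mathbb E\,d^*(U)=\sum_sd^*(s)(1-d^*(s))^n\le K/n.$$

*Stacked cloning.* We have $c=2m$. Let $b_y$ be the value of $\pi_0$ on cell $y$, and let
$$\eta_0=\Pr_{d^*}[\pi_0\ne\pi_*]=\sum_yd_y(1-\pi_y(b_y)).$$
Then $\eta\le\eta_0$ and $\mathbb E\eta_0\le2K/n$. Since the default action is $b_y$, averaging over the second part gives $\mathbb E[1-\hat\pi_y(b_y)]\le1-\pi_y(b_y)$. By the triangle inequality through $\pi_0$, the expectation of $\mathbb E_{d^*}D_{\rm TV}(\hat\pi,\pi_*)$ is at most $2\,\mathbb E\eta_0$.

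For both learners, then, $c\le2m$ and $\mathbb E\kappa\lesssim k/N$. Lemma 1 gives expected error $\lesssim H^2k/N$. It gives the same bound for $\mathrm{PerfDiff}_{\rm all}$, because its right side does not involve the reward.

**Theorem 2.** Lemma 9 and Jensen's inequality give the other bound, $H^2(\varepsilon+m/N+\sqrt k/N)$.

**Theorem 3.** Apply Lemma 9 with $n=N$, the fibers of $\phi$ as cells, and $\kappa\le1/H$.

**Theorem 4.** For stacked cloning, Lemma 10 and Jensen's inequality give $\lesssim H^2(m+\sqrt{mk})/N$. If $m\le k$, then $m\le\sqrt{mk}$. If $m>k$, use the bound $H^2k/N$. ∎

## B Lower Bounds

### B.1 Hard Instances

Call two of the actions $0$ and $1$. In both settings there are $K$ states on which $\Pi$ realizes every labeling by these actions. We build the instances on those states.

A *winning state* is absorbing with reward $1$, and a *losing state* is absorbing with reward $0$. Each has its own latent state, and the target plays $0$ there.

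A *decision state* is visited only at time zero. One of its actions gives reward $1$ and leads to a winning state, for a return of $H$. All other actions give reward $0$ and lead to a losing state.

Unused states are unreachable. They copy the rewards, transitions and latent state of one losing state.

The first construction gives the square root. It must prevent the learner from inferring the target's unseen actions from how often the winning state appears in the data. We cancel this signal through the initial distribution.

**Lemma 11.** *Let $q,\ell\ge1$ be integers with $q(\ell+2)\le K$ and $q\ell\le N/H$. There is a family of instances sharing the same $R$, the same $P$ and the same exact representation of size $3q$, with the following property. The reachable states form $q$ closed groups, and no two groups share a latent state. If $\Gamma_j$ is the contribution of group $j$ to $J(\hat\pi)-J(\pi_*)$, then for every learner and a uniformly random instance,*
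$$\mathbb E|\Gamma_j|\ge\frac{H^2\sqrt\ell}{14N}\qquad(j=1,\dots,q).$$

*Proof.* Group $j$ has a winning state $s_j^+$, a losing state $s_j^-$ and decision states $s_{j1},\dots,s_{j\ell}$. Action $1$ wins at every decision state. The decision states of a group share one latent state, so the representation is exact.

An instance is indexed by bits $b_{ji}$, and the target plays $b_{ji}$ at $s_{ji}$. Put $p=H/(2N)$ and $\lambda=\frac12(1/q-\ell p/H)$. Define
$$\mu(s_{ji})=p,\qquad\mu(s_j^+)=\lambda-\gamma p\sum_ib_{ji},\qquad\mu(s_j^-)=\lambda-\gamma p\sum_i(1-b_{ji}).$$
The last two numbers are at least $1/(2q)-\ell p\ge0$, and each group has total mass $1/q$. The target's visitation distribution is
$$d^*(s_{ji})=\frac1{2N},\qquad d^*(s_j^+)=d^*(s_j^-)=\lambda.$$
It does not depend on the bits. Given the demonstrations and the learner's randomness, the bits at unobserved states are therefore independent and uniform.

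We have $\Gamma_j=Hp\sum_i(\hat\pi(1|s_{ji})-b_{ji})$. Let $r$ be the number of unobserved decision states in group $j$, and let $X$ be the sum of $2b_{ji}-1$ over them. Conditionally, $\Gamma_j=Hp(t-X/2)$ for a fixed number $t$.

The variable $X$ is symmetric, so $\mathbb E|t-X/2|\ge\mathbb E|X|/2$. Since $\mathbb EX^2=r$ and $\mathbb EX^4\le3r^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt{r/3}\ge r/\sqrt{3\ell}$. Finally, $\mathbb Er=\ell(1-\frac1{2N})^N\ge\ell/2$. Thus
$$\mathbb E|\Gamma_j|\ge\frac{Hp\sqrt\ell}{4\sqrt3}\ge\frac{H^2\sqrt\ell}{14N}.\qquad∎$$

**Lemma 12.** *With $t=\min\{k,\max\{m,N\varepsilon\}\}$, we have $\mathfrak M\ge H^2t/(48N)$.*

*Proof.* Let $\ell=\max\{1,\lfloor t/3\rfloor\}$. Then $\ell\ge t/6$, $\ell+2\le K$ and $\ell\le N/H$.

Use one winning state, one losing state and $\ell$ decision states. Each decision state has initial mass $p=H/(2N)$, and the remaining mass is on the winning state. At decision state $i$, an independent uniform bit $b_i$ is both the winning action and the target's action.

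If $\ell\le m-2$, give each decision state its own latent state. This representation is exact.

Otherwise $\ell>m-2\ge\max\{1,m/3\}$, so $t\ge3\ell>m$ and therefore $t\le N\varepsilon$. In this case, merge the decision states into one latent state. The models can be exact at all other states, so the representation error is at most $\ell/(2N)\le\varepsilon$.

In both cases $\phi$ and $d^*$ do not depend on the bits. Each decision state is unobserved with probability at least $1/2$, and the learner then loses there with probability at least $1/2$. The target always wins. The expected error is therefore at least $Hp\ell/4\ge H^2t/(48N)$. ∎

### B.2 Proofs of the Lower Bounds in Theorems 2–4

For an integer $q$ with $1\le q\le\max\{1,k/3\}$, set $\ell=\max\{1,\lfloor k/(3q)\rfloor\}$. Then
$$\ell\ge\frac k{6q},\qquad q\ell\le k\le\frac NH,\qquad q(\ell+2)\le3q\ell\le\max\{3,k\}\le K,$$
so Lemma 11 applies.

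**Theorem 2.** Taking $q=1$ gives expected error at least
$$\frac{H^2\sqrt k}{14\sqrt6\,N}\ge\frac{H^2\sqrt k}{35N}.$$
The representation is exact and has size three. Since $R$ and $P$ are the same throughout the family, they may be given to the learner. Combining this with Lemma 12 completes the proof, because
$$\max\big\{\sqrt k,\;\min\{k,\max\{m,N\varepsilon\}\}\big\}\ge\tfrac13\min\{k,\;m+\sqrt k+N\varepsilon\}.$$

**Theorem 3.** Use a winning state $s^+$, a losing state $s^-$ and two decision states $s^0,s^1$ that share a latent state. Action $1$ wins at both, and the target plays $b$ at $s^b$. Let $\theta=\frac12\sqrt{H/N}\le\frac12$ and $\lambda=\frac12(1-\frac1{2H})$. Consider the two initial distributions
$$\mu_\pm(s^1)=\frac{1\pm\theta}4,\qquad\mu_\pm(s^0)=\frac{1\mp\theta}4,$$
$$\mu_\pm(s^+)=\lambda-\gamma\mu_\pm(s^1),\qquad\mu_\pm(s^-)=\lambda-\gamma\mu_\pm(s^0).$$
These numbers are nonnegative and sum to one.

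Under both distributions, $d^*(s^+)=d^*(s^-)=\lambda$, while $d^*(s^b)=\mu_\pm(s^b)/H$. The KL divergence between the two laws of one demonstration is
$$\frac\theta{2H}\log\frac{1+\theta}{1-\theta}\le\frac{2\theta^2}H=\frac1{2N}.$$
By Pinsker's inequality, the laws of the two datasets are within total variation distance $1/2$.

A latent policy plays $1$ with the same probability $t$ at both decision states, so its error is $H|t/2-\mu_\pm(s^1)|$. For every $t$, these two errors sum to at least $H\theta/2$. Integrating over the common part of the two data laws shows that the expected errors sum to at least $H\theta/4$. One of them is therefore at least $H\theta/8=H^{3/2}/(16\sqrt N)$.

**Theorem 4.** Apply Lemma 11 with $q=\max\{1,\lfloor\min\{m,k\}/3\rfloor\}$, so that $3q\le m$ and $q\ge\min\{m,k\}/6$. Replacing the reward $R$ by $1-R$ on group $j$ changes the sign of $\Gamma_j$ and leaves the other contributions unchanged. The result is still a latent reward. Hence $\mathrm{PerfDiff}_{\rm all}\ge\sum_j|\Gamma_j|$, and
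$$\mathbb E\,\mathrm{PerfDiff}_{\rm all}\ge\frac{H^2q\sqrt\ell}{14N}\ge\frac{H^2\sqrt{k\min\{m,k\}}}{84N}=\frac{H^2}{84N}\min\{k,\sqrt{mk}\}.\qquad∎$$
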